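\documentclass{llncs}
\usepackage{times,amsmath,amssymb}

\DeclareMathOperator*{\E}{\rm E}
\newcommand{\dis}{\mathrm{disc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\h}{\widehat}
\newcommand{\e}{\epsilon}

\begin{document}

\title{Learning with Drifting Distributions\\ without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that independence can be removed from the discrepancy-based
guarantees of Mohri and Mu\~noz Medina at a price that is only doubly
logarithmic in the size of the hypothesis set. Each distribution may depend
arbitrarily on the past examples, yet our bounds use the ordinary Rademacher
complexity or VC-dimension, where earlier ones need sequential complexities.
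For VC-dimension $d \le \sqrt T$ and $T$ examples of polynomial bit length,
all risks can be estimated simultaneously to within $O(\sqrt{d \log T/T})$
plus a constant times the average discrepancy. For examples of $b$ bits and
drift $\Delta$ per step, the optimal tracking error $O((d\Delta)^{1/3})$ of
independent data is achievable whenever $\log b \le (d\Delta)^{-1/7}$. We
also prove lower bounds. They determine the coefficient of the discrepancy
in the excess risk over a wide range of parameters and, for fixed $d$, the
tracking error as a function of $b$ up to factors logarithmic in $1/\Delta$.
\end{abstract}

\section{Introduction}

Classical generalization bounds assume that examples are independent and
identically distributed. In applications such as spam filtering or market
prediction, both assumptions fail together: the distribution moves, and the
way it moves depends on the examples that have already occurred.

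Work on drift has mostly relaxed the second assumption. Following Helmbold
and Long \cite{HL} and Bartlett \cite{Bartlett}, Long \cite{Long} obtained
the tracking error $O((d\Delta)^{1/3})$ for VC-dimension $d$ and $L_1$ drift
$\Delta$, matching a lower bound of Barve and Long \cite{BL}. Mohri and
Mu\~noz Medina \cite{MM} replaced the $L_1$ distance by the discrepancy,
which measures only the changes in the risks of the hypotheses. Their main
theorem states that, for independent $Z_t \sim D_t$ and losses $\ell_h$ in
$[0,1]$, with probability at least $1-\delta$ every $h \in H$ satisfies
\begin{equation}
\label{eq:mm}
\cL_{D_{T+1}}(h) \le \frac1T \sum_{t=1}^T \ell_h(Z_t) + 2\R_T
+ \frac1T \sum_{t=1}^T \dis(D_t, D_{T+1}) + \sqrt{\frac{\log(1/\delta)}{2T}},
\end{equation}
where $\R_T$ is a Rademacher complexity. Excess risk and tracking bounds
follow. Mazzetto and Upfal \cite{MU} made these adaptive to the amount of
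drift, again for independent examples. Dependence has been treated under
mixing conditions \cite{HY} and, in on-line learning, under constraints on
the input distributions \cite{HRS,BK} or with access to a simulator
\cite{VSGR}.

The closest work is that of Kuznetsov and Mohri \cite{KM}, who allow
arbitrary dependence. They take $D_t$ to be the conditional law of $Z_t$
given the past and replace $\R_T$ by a sequential complexity \cite{RST}.
For examples of $b$ bits, this gives a complexity term of order
$\sqrt{db/T}$ in the worst case and a tracking error $O((db\Delta)^{1/3})$.
No analysis of the empirical risk can avoid such a dependence on $b$.
Consider thresholds on $\{1,\ldots,2^T-1\}$, let the labels be fair coins,
and choose the inputs by binary search. Every conditional risk is $1/2$ and
every discrepancy is zero, but some threshold has empirical risk zero.

We show that other learning rules do exponentially better, with no
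assumption on the dependence. For any bounded loss, the excess risk bound
that follows from \eqref{eq:mm} survives with the ordinary worst-case
Rademacher complexity, at the price of $\log\log|H|$ factors in the
coefficients and the sample size (Theorem~\ref{th:rad}). For classification
the price is governed by
\begin{equation}
\label{eq:kappa}
\kappa = \left\lceil \frac{\log(db)}{\log(T/d)} \right\rceil ,
\end{equation}
which is bounded when $d \le \sqrt T$ and $b$ is polynomial in $T$. In the
threshold example, $\kappa = 2$. Section~\ref{sec:pac} gives an analogue of
\eqref{eq:mm} for all $h \in H$, with a new estimator in place of the
empirical risk. It also gives an excess risk bound in which the discrepancy
has coefficient $O(\kappa)$, and shows that this coefficient is optimal.
Section~\ref{sec:tracking} proves the tracking bound
$O((d\Delta)^{1/3}) + \widetilde O(\sqrt{d\Delta}\,\log b)$ and shows that,
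for fixed $d$, the correct second term is $\sqrt{\Delta \log b}$ up to
factors logarithmic in $1/\Delta$.

These results are information-theoretic. Our rules come from the minimax
theorem and we do not claim that they are efficient. Our complexity terms
are worst-case, and our drift term is that of \eqref{eq:mm}. The
distribution-dependent bounds of \cite{MM,KM} can therefore be smaller on
particular instances.

Several of our tools are borrowed. Combining minimax duality with the chain
rule for information comes from the bandit literature \cite{RV,BDKP}.
Bounds on bias by mutual information, and their chaining, are due to
\cite{RZ,AAV}. Covers built from the labelings of a sample are used as in
\cite{HKLM}. The new step is to relearn a hypothesis repeatedly from
simulated i.i.d.\ samples, so that the information it carries about the
process decreases geometrically (Lemma~\ref{lem:contract}).

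\section{Preliminaries}
\label{sec:prelim}

This section defines the scenario and proves three lemmas used throughout.
Logarithms are natural unless a base is shown, and $C$ denotes a universal
constant that may change from line to line.

Let $\cZ$ be a set of at most $2^b$ labeled examples, $b \ge 3$, and let $H$
be a finite ordered hypothesis set. We identify $h \in H$ with its loss
function $\ell_h\colon \cZ \to [0,1]$. For a distribution $D$ on $\cZ$, let
$\cL_D(h) = \E_{z \sim D}[\ell_h(z)]$. With $\|\cdot\|$ the supremum norm
over $H$, the discrepancy (the $\mathcal Y$-discrepancy of \cite{MM}) is
$\dis(D,D') = \|\cL_D - \cL_{D'}\|$. From now on, $\R_k$ is the worst-case
i.i.d.\ Rademacher complexity
\[
\R_k = \sup_D \E_{z \sim D^k,\, \sigma \in \{\pm1\}^k}
\Big[\max_{h \in H} \frac1k \sum_{i=1}^k \sigma_i \ell_h(z_i)\Big].
\]

\begin{definition}
A \emph{process} $\omega$ assigns to each $t \le T+1$ and each history
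$Z_{<t} = (Z_1,\ldots,Z_{t-1})$ a distribution $D_t$, from which $Z_t$ is
drawn. We write $\cL_t = \cL_{D_t}$ and
\[
\eta_t = \dis(D_t, D_{T+1}), \quad
\bar\eta = \frac1T \sum_{t=1}^T \E[\eta_t], \quad
\cE(h) = \cL_{T+1}(h) - \min_{h' \in H} \cL_{T+1}(h').
\]
A \emph{rule} is a randomized function of $Z = (Z_1,\ldots,Z_T)$.
\end{definition}

The scenario of \cite{MM} is the case where no $D_t$ depends on the history.
Our upper bounds extend by linearity to mixtures of processes, so $D_t$ may
also depend on hidden variables.

In the \emph{binary case}, the losses take values in $\{0,1\}$ and the class
$\{\ell_h\}$ has VC-dimension at most $d$, with $d \ge 1$. For a sample $G$,
we write $h \sim_G h'$ if $\ell_h$ and $\ell_{h'}$ agree on $G$. We use three
standard facts, valid for $k \ge d$ and a universal $C_0 \ge 1$.
\begin{itemize}
\item[(F1)] By Sauer's lemma, $\sim_G$ has at most $(ek/d)^d$ classes if $G$
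has at most $k$ points, and $\log|H| \le db$.
\item[(F2)] For $G \sim P^k$, the $\e$-net theorem \cite{BEHW} gives
\[
\E\Big[\max_{h \sim_G h'} P(\ell_h \ne \ell_{h'})\Big] \le
\nu_k := C_0 \frac dk \log\frac{ek}{d}.
\]
\item[(F3)] For any distribution $Q$ and $\alpha \in (0,1]$, $H$ can be
partitioned into at most $(C_0/\alpha)^d$ cells, within each of which
$Q(\ell_h \ne \ell_{h'}) \le \alpha$ \cite{Haussler}.
\end{itemize}

\begin{lemma}
\label{lem:minimax}
Let $\Omega$ be a set of processes and $g(a,\omega,Z)$ a bounded function of
an output $a$ from a finite set. Suppose that for every finitely supported
prior on $\Omega$ some rule achieves $\E[g] \le R$. Then a single rule
achieves $\E[g] \le R$ for every $\omega \in \Omega$.
\end{lemma}
\begin{proof}
The rules form a compact polytope, on which $\E_\omega[g]$ is linear. By von
Neumann's theorem, any finitely many of the closed sets
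$\{\E_\omega[g] \le R\}$ intersect. By compactness, they all do. \qed
\end{proof}

We apply this lemma with $g$ equal to the error, minus a multiple of
$\frac1T\sum_t \eta_t$ when the bound contains $\bar\eta$. Thus, in proving
upper bounds in expectation, \emph{we assume that $\omega$ is drawn from a
known, finitely supported prior}. We write $\MI$ for mutual information and
$\Ent$ for entropy.

\begin{definition}
A \emph{hint at time $s$} is a finitely valued function $W$ of $\omega$,
$Z_{<s}$ and auxiliary randomness independent of $(\omega, Z)$. Its
\emph{cost} is $c(W) = \MI(W;\omega \mid Z_{<s})$. For $t \ge s$, let
\[
P = \E[D_t \mid W, Z_{<t}], \qquad Q = \E[D_t \mid Z_{<t}].
\]
A \emph{simulated sample} for $W$ at time $t$ is a sample $G \sim P^k$ drawn
with fresh randomness. It is itself a hint at time $t$.
\end{definition}

The learner does not see the hints; they exist only in the analysis. Since
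$G$ is independent of $\omega$ given $(W, Z_{<t})$, we have
\begin{equation}
\label{eq:unbiased}
\E[D_t \mid W, G, Z_{<t}] = P .
\end{equation}
We will draw times at random, independently of everything else. These times
are \emph{public}: the learner knows them, and they are included without
mention in every conditioning. In particular, costs are averaged over them.

\begin{lemma}
\label{lem:contract}
Let $W$ be a hint at time $s$, let $t$ be a fresh uniform time in a block of
$n$ times contained in $[s,T]$, and let $G$ be a simulated sample of size $k$
for $W$ at time $t$. Then
\[
\E[\KL(P \| Q)] \le \frac{c(W)}{n}
\quad\text{and}\quad
c(G) \le \MI(G;W \mid Z_{<t}) \le \frac kn\, c(W).
\]
\end{lemma}
\begin{proof}
Given $(\omega, Z_{<s})$, the hint is independent of $Z_s,\ldots,Z_T$. Hence
$P$ is the law of $Z_t$ given $(W,Z_{<t})$, while $Q$ is its law given
$Z_{<t}$, and
\[
\sum_{u=s}^T \MI(W;Z_u \mid Z_{<u})
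= \MI(W; Z_s,\ldots,Z_T \mid Z_{<s}) \le \MI(W;\omega \mid Z_{<s}).
\]
The term of index $u$ is the expectation of $\KL(P\|Q)$ when $t=u$, which
proves the first claim. The inequality $c(G) \le \MI(G;W \mid Z_{<t})$ is
data processing. Finally, $Q^k$ does not depend on $W$, so
$\MI(G;W \mid Z_{<t}) \le \E[\KL(P^k\|Q^k)] = k\E[\KL(P\|Q)]$. \qed
\end{proof}

A simulated sample with $k \le n/2$ thus costs at most half as much as the
hint it came from. Because it is i.i.d., it can also be used to relearn a
hypothesis nearly as good as that hint. We will iterate this.

\begin{definition}
A \emph{chain} consists of successive disjoint blocks in $[1,T]$, a uniform
time $t_j$ in each, and hints $\theta_j \in H$ at times $t_j$,
$0 \le j \le r$, where $\theta_0$ minimizes $\cL_{t_0}$. Its
\emph{increments} are $g_j = \cL_{t_j}(\theta_j) - \cL_{t_j}(\theta_{j-1})$.
It is \emph{complete} if $\theta_r$ depends only on $Z$ and public variables,
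so that a rule can return it.
\end{definition}

\begin{lemma}
\label{lem:chain}
Every chain satisfies $\cE(\theta_r) \le \sum_{j=1}^r g_j + \Gamma$, for a
random variable $\Gamma$ with the following properties. If all blocks have
length at least $n$, then $\E[\Gamma] \le 2T\bar\eta/n$. If
$\dis(D_t,D_{t+1}) \le \Delta$ for all $t$, then $\Gamma \le 2T\Delta$.
\end{lemma}
\begin{proof}
We have $\cL_{t_0}(\theta_0) \le \min_h \cL_{T+1}(h) + \eta_{t_0}$ and
\[
\cL_{t_j}(\theta_j) \le \cL_{t_{j-1}}(\theta_{j-1}) + g_j
+ \dis(D_{t_{j-1}}, D_{t_j}).
\]
Summing gives the claim with
$\Gamma = \eta_{t_0} + \sum_j \dis(D_{t_{j-1}},D_{t_j}) + \eta_{t_r}$. The
triangle inequality gives the second property. It also gives
$\Gamma \le 2\sum_{j=0}^r \eta_{t_j}$, and averaging over the times yields
the first. \qed
\end{proof}

\section{Drifting PAC scenario}
\label{sec:pac}

We begin with a guarantee for arbitrary bounded losses. We then sharpen it in
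the binary case and prove a matching lower bound.

\begin{theorem}
\label{th:rad}
Let $S \ge 0$ and $k \ge 1$ be integers, and suppose that
$n = \lfloor T/(S+2) \rfloor \ge 1$. There is a rule $\h h \in H$ such that,
for every process,
\[
\E[\cE(\h h)] \le 2S\,\R_k + 4(S+2)\,\bar\eta
+ \sqrt{\Big(\frac kn\Big)^{S} \frac{\log|H|}{2n}} .
\]
\end{theorem}
\begin{proof}
We build a chain on $S+2$ blocks of length $n$. Note that
$c(\theta_0) \le \log|H|$. For $1 \le j \le S$, let $G$ be a simulated sample
for $\theta_{j-1}$ at time $t_j$, and let $\theta_j$ be the first minimizer
of the empirical risk on $G$. By \eqref{eq:unbiased} and the usual
symmetrization bound for i.i.d.\ samples,
\[
\E[g_j] = \E[\cL_P(\theta_j) - \cL_P(\theta_{j-1})] \le 2\R_k .
\]
Since $\theta_j$ is a function of $G$, Lemma~\ref{lem:contract} gives
$c(\theta_j) \le (k/n)\,c(\theta_{j-1})$.

At time $t = t_{S+1}$, form $P$ and $Q$ for the hint $\theta_S$, and let
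$\theta_{S+1}$ minimize $\cL_Q$. This completes the chain. We have
$\E[\cL_t(\theta_{S+1})] = \E[\cL_Q(\theta_{S+1})] \le \E[\cL_Q(\theta_S)]$
and $\E[\cL_t(\theta_S)] = \E[\cL_P(\theta_S)]$. By Pinsker's inequality and
Lemma~\ref{lem:contract},
\begin{equation}
\label{eq:last}
\E[g_{S+1}] \le \E\sqrt{\KL(P\|Q)/2} \le \sqrt{c(\theta_S)/(2n)} .
\end{equation}
Lemma~\ref{lem:chain} and $T/n \le 2(S+2)$ conclude the proof. \qed
\end{proof}

With $S = \lceil \log_2\log_2|H| \rceil$ and $k = \lfloor n/2 \rfloor$, the
last term is at most $1/\sqrt{2n}$. The bound then has the form of the excess
risk bound of \cite{MM}, up to the factors $S$. The theorem does not involve
$b$, and it applies to any class on any domain whose losses have a finite
$\alpha$-cover in supremum norm. Indeed, we may replace $H$ by the cover and
each example by its vector of losses rounded to multiples of $\alpha$, which
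adds $O((S+1)\alpha)$ to the bound.

The next theorem is the main result of this section. Here $\log^*$ is the
iterated binary logarithm.

\begin{theorem}
\label{th:vc}
In the binary case, let $N = T/d \ge 2$, let $\kappa$ be as in
\eqref{eq:kappa}, and assume that $\kappa \le N^{1/10}$. There are rules
$\h\cL\colon H \to [0,1]$ and $\h h, \h h' \in H$ such that, for every
process,
\begin{align}
\E\Big[\max_{h \in H} |\cL_{T+1}(h) - \h\cL(h)|\Big]
&\le C^{\kappa}\Big(\sqrt{\tfrac{d \log N}{T}} + \bar\eta\Big),
\label{eq:unif}\\
\E[\cE(\h h)] &\le C\Big(\sqrt{\tfrac{d \log N}{T}} + \kappa\,\bar\eta\Big),
\label{eq:learn}\\
\E[\cE(\h h')] &\le
C\Big(\sqrt{\tfrac dT} + (\kappa + \log^* N)\,\bar\eta\Big).
\label{eq:nolog}
\end{align}
\end{theorem}

The proof uses two lemmas. The first reduces the cost with increments of
order about $d/k$, rather than $\sqrt{d/k}$. The second completes a chain
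without losing a logarithm in the leading term.

\begin{lemma}
\label{lem:reduce}
In the binary case, let $d \le k \le n/2$ and $(k/n)^S b \le 1$. There is a
chain on $S+1$ blocks of length $n$ with $\sum_j \E[g_j] \le S\nu_k$ and
$c(\theta_S) \le 3d\log(ek/d)$.
\end{lemma}
\begin{proof}
Let $G$ be a simulated sample for $\theta_{j-1}$ at time $t_j$, and let
$\theta_j$ be the first hypothesis with $\theta_j \sim_G \theta_{j-1}$. By
\eqref{eq:unbiased} and (F2), $\E[g_j] \le \nu_k$. By
Lemma~\ref{lem:contract} and (F1),
\[
c(\theta_j) \le c(G) + \Ent(\theta_j \mid G)
\le \frac kn\, c(\theta_{j-1}) + d\log\frac{ek}{d}.
\]
Iterating from $c(\theta_0) \le db$ gives the result. \qed
\end{proof}

\begin{lemma}
\label{lem:finish}
In the binary case, consider a chain whose last hint has cost at most
$d\Lambda$, with $\Lambda \ge 2$. Let $m \ge \Lambda$ be an integer and
$r = 1 + \log^*\Lambda$. The chain can be completed using $r$ more blocks,
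each of length at least $m/r$ and of total length at most $4m$, with expected
increments summing to at most $C(\sqrt{d/m} + d\Lambda^2/m)$.
\end{lemma}
\begin{proof}
We first describe one step, at scale $\alpha$ and on a block of length $n$.
Let $\theta$ be the current hint. Partition $H$ as in (F3) for the
distribution $Q$, using a single cell if $\alpha = 1$. Let $\theta'$ be the
first minimizer of $\cL_Q$ in the cell of $\theta$. The partition depends
only on $Z_{<t}$, so $c(\theta') \le d\log(C_0/\alpha)$, and the chain is
complete if $\alpha = 1$.

The function $f = \ell_{\theta'} - \ell_\theta$ satisfies $\E_Q[f] \le 0$ and
$\E_Q[f^2] \le \alpha$. For $u \in (0,1]$, the Donsker--Varadhan inequality
and the bound $e^x \le 1+x+x^2$ on $[-1,1]$ give
\[
u \E_P[f] \le \KL(P\|Q) + \log \E_Q[e^{uf}] \le \KL(P\|Q) + u^2\alpha .
\]
Put $\beta = c(\theta)/n$. By Lemma~\ref{lem:contract}, the expected
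increment is at most
\[
\inf_{0 < u \le 1} (\beta/u + u\alpha) \le 2\sqrt{\alpha\beta} + 2\beta .
\]

Now let $a_0 = 0$ and $a_{i+1} = 2^{a_i}$, so that
$a_{r-1} < \Lambda \le a_r$. We have $a_i \ge \max(i, 2^{i-1})$ for
$i \ge 1$, hence $r \le m$ and $2^r \le 4\Lambda$. For $i = r-1,\ldots,0$,
perform a step with $\alpha_i = 8^{-a_i}$ and
$n_i = \lceil m(2^{-i} + 1/r) \rceil$. The total length is at most
$3m + r \le 4m$. The cost entering step $i$ is at most
$Cd\min(a_{i+1},\Lambda)$. Therefore
\[
\alpha_i\beta_i \le C\,\frac dm\, 2^i 4^{-a_i} \le C\,\frac dm\, 2^{-i},
\qquad \beta_i \le C\,\frac{d\Lambda}{m}\, 2^i .
\]
Summing over $i$ proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:vc}]
All errors are at most $1$, so we may assume that $N$ exceeds a large
constant. Let $S = 8\kappa+17$, $n = \lfloor T/(4S) \rfloor$ and
$k = \lceil dN^{3/4} \rceil$. Since $S \le 25N^{1/10}$,
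\[
k/n \le 16SN^{-1/4} \le N^{-1/8} \le 1/2, \qquad S\nu_k \le CN^{-1/2}.
\]
Also, $db \le N^\kappa$ by the definition of $\kappa$.

\emph{Excess risk.} Lemma~\ref{lem:reduce} applies and uses at most half of
the sample. Its last hint has cost at most $d\Lambda$, with
$\Lambda = 3\log(ek/d) \le C\log N$. Let $m = \lfloor T/8 \rfloor$. We can
complete the chain on one block of length $m$ as in \eqref{eq:last}, or by
Lemma~\ref{lem:finish}. Lemma~\ref{lem:chain} gives \eqref{eq:learn} in the
first case and \eqref{eq:nolog} in the second.

\emph{Uniform estimation.} Take successive blocks
$B_1,B_1',\ldots,B_S,B_S'$ of length $n$, and $t_j$ uniform in $B_j$. Let
$G_0 = \omega$. Let $G_j$ be a simulated sample for $G_{j-1}$ at time $t_j$,
and call its distribution $P_j^k$. Let $\pi_j h$ be the first hypothesis that
is $\sim_{G_j}$-equivalent to $h$. Writing $\cL = \cL_{T+1}$, define
\[
\phi_j(h) = \frac1n \sum_{t \in B_j'} \ell_{\pi_j h}(Z_t),
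\qquad e_j = \E\|\phi_j - \cL\|, \qquad e_0 = 0 .
\]
For every $h$,
\[
|\phi_j(h) - \cL(h)| \le |\phi_j(h) - \cL(\pi_j h)|
+ |\cL_{P_j}(\pi_j h) - \cL_{P_j}(h)| + 2\|\cL_{P_j} - \cL\| .
\]
We bound the expected maximum over $h$ of each term. The range of $\pi_j$ has
at most $(ek/d)^d$ elements and is fixed before $B_j'$ begins. By the
Azuma--Hoeffding inequality for the differences
$\ell_{\pi_j h}(Z_t) - \cL_t(\pi_j h)$ and a union bound, the first term
contributes at most $C\sqrt{d\log N/n} + T\bar\eta/n$. By (F2), the second
contributes at most $\nu_k$. For the third, we claim that
\[
\E\|\cL_{P_j} - \cL\| \le 2e_{j-1} + \E[\eta_{t_j}] .
\]
For $j=1$ this holds because $P_1 = D_{t_1}$. For $j>1$, note that
$\cL_{P_j} = \E[\cL_{t_j} \mid G_{j-1}, Z_{<t_j}]$ and that $\phi_{j-1}$ is a
function of the conditioning variables. Jensen's inequality gives
\[
\E\|\cL_{P_j} - \phi_{j-1}\| \le \E\|\cL_{t_j} - \phi_{j-1}\|
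\le e_{j-1} + \E[\eta_{t_j}],
\]
and the claim follows. As $\E[\eta_{t_j}] \le T\bar\eta/n$, we obtain
$e_j \le 4e_{j-1} + CS(\sqrt{\log N/N} + \bar\eta)$. Thus $e_S$ satisfies the
bound in \eqref{eq:unif}.

It remains to dispense with $G_S$. We have
$c(G_1) \le kb \le Ndb \le N^{\kappa+1}$. By Lemma~\ref{lem:contract},
$c(G_S) \le N^{-(S-1)/8}N^{\kappa+1} = 1/N$. The learner draws
$\widetilde G$ from the law of $G_S$ given $Z_{<t_S}$, and returns $\phi_S$
computed with $\widetilde G$. This output ranges over a finite set. The
relative entropy of the law of $(\omega,Z,G_S)$ with respect to that of
$(\omega,Z,\widetilde G)$ is $c(G_S)$. By Pinsker's inequality, the expected
error is at most $e_S + 1/\sqrt{2N}$. \qed
\end{proof}

Taking medians gives a statement in the form of \eqref{eq:mm}, in terms of
the largest discrepancy along the observed path.

\begin{corollary}
\label{cor:hp}
Let $\delta \in (0,1)$ and $m = \lceil 8\log(\log_2(4T)/\delta) \rceil$.
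Suppose that the sample size $T' = \lfloor T/m \rfloor$ satisfies the
assumptions of Theorem~\ref{th:vc}, with parameter $\kappa'$. There is a rule
$\h\cL$ such that, for every process, with probability at least $1-\delta$,
all $h \in H$ satisfy
\[
|\cL_{T+1}(h) - \h\cL(h)| \le C^{\kappa'}\Big(
\sqrt{\tfrac{d\log(T'/d)}{T'}} + \max_{t \le T}\dis(D_t,D_{T+1})\Big).
\]
\end{corollary}
\begin{proof}
Write the bound \eqref{eq:unif} for sample size $T'$ as $A(\rho+\bar\eta)$.
Run that estimator on $m$ disjoint windows, and let $\h\cL(h)$ be the median
of the $m$ estimates.

Fix $\eta>0$. Modify the process by replacing $D_t$ with $D_1$ whenever
$\dis(D_t,D_1) > 2\eta$. This changes nothing along paths with
$\max_t\eta_t \le \eta$, and all discrepancies of the modified process are at
most $4\eta$. For that process, call a window good if its estimate is within
$4A(\rho+4\eta)$ of the risk function at the time following the window. By
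Markov's inequality, each window is good with probability at least $3/4$
given the earlier ones. By the Azuma--Hoeffding inequality, more than half of
them are good except with probability $e^{-m/8}$. In that case
$\|\h\cL - \cL_{T+1}\| \le 4A(\rho+4\eta)+4\eta$.

For the original process, the event that this bound fails while
$\max_t\eta_t \le \eta$ therefore has probability at most $e^{-m/8}$. Take a
union bound over $\eta = 2^{-i}$, $0 \le i \le \lceil\log_2 T\rceil$. The
least such $\eta \ge \max_t\eta_t$ is at most $2\max_t\eta_t + 1/T$. \qed
\end{proof}

For independent data, the discrepancy has a constant coefficient. We now show
that the factor $\kappa$ in \eqref{eq:learn} is a real effect of dependence.
The construction stacks $J$ levels of Shamir's secret sharing \cite{Shamir}.

\begin{theorem}
\label{th:lower}
For all integers $J,T \ge 1$ and all $\eta>0$, there is a class of binary
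classifiers of VC-dimension at most $3J$, with $b \le (T+2)^{3J}$, with the
following property for the zero-one loss. Every rule, even one returning a
classifier outside $H$, has $\E[\cE(\h h)] \ge \min(1/2,\, J\eta/3)$ for some
process with $\max_t \eta_t \le \eta$ almost surely.
\end{theorem}
\begin{proof}
\emph{The class.} Let $q$ be the power of two in $(J,2J]$. Put
$V_1 = \mathbb F_q$, $V_{j+1} = V_j^{T+2}$ and $H = V_{J+1}$. For $h \in H$,
set $w_{J+1} = h$ and decompose recursively
\[
w_{j+1} = (w_j, \sigma_{j,1},\ldots,\sigma_{j,T+1}),
\qquad w_j, \sigma_{j,i} \in V_j .
\]
An input of level $j \in [1,J]$ is a list $((a_1,v_1),\ldots,(a_s,v_s))$ of
elements of $\mathbb F_q \times V_j$, with $1 \le s \le T+1$. The classifier
$h$ \emph{accepts} it, that is, labels it $1$, if
$v_i = \sigma_{j,i} + a_i w_j$ for all $i \le s$. One further input $x_0$ is
rejected by all $h$. With $M = (T+2)^J$, there are at most $4Mq^{2M}$ labeled
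examples. Since $\log_2 q \le J \le M/3$, we may take $b = M^3$.

Suppose that four inputs $x_1,\ldots,x_4$ of level $j$ are shattered, and let
$h$ accept all four. If $x_1$ and $x_2$ have the same $a_i$ at all common
indices, then one is a prefix of the other, which contradicts shattering.
Otherwise, accepting both determines $w_j$. Among the hypotheses accepting
both, accepting $x_3$, or $x_4$, then means that a certain prefix of
$(\sigma_{j,i})_i$ equals that of $h$. One of these two conditions implies
the other, again a contradiction. Hence the VC-dimension is at most $3J$.

\emph{The process.} Let $p = \min(1/2, J\eta/3)$ and draw $h^* \in H$
uniformly. Keep one list for each level, initially empty. At every time, with
probability $p$, choose $j$ and $a \in \mathbb F_q$ uniformly. Append
$(a, \sigma^*_{j,s} + a w_j^*)$ to the list of level $j$, where $s$ is its
new length, and emit that list with label $1$. At time $T+1$ only, with a
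further probability $p$, do the same but add a uniform nonzero vector to the
last value and use the label $0$. In all remaining cases emit $(x_0,0)$.

\emph{The discrepancy.} The risk of $h^*$ is always zero. For $h \ne h^*$,
let $i$ be the least index with $w_i \ne w_i^*$. At levels $j \le i-2$, $h$
accepts every positive example. At levels $j \ge i$ we have $w_j \ne w_j^*$,
so $h$ accepts the new positive example for at most one value of $a$. The
contribution of positive examples to $\cL_t(h)$ therefore lies, for all $t$,
in a fixed interval of length $p/J + p/q$. The perturbed examples contribute
at most $p/(q-1)$. Hence $\eta_t \le 3p/J \le \eta$.

\emph{The error.} Fix all random choices other than $h^*$. The values
$\sigma^*_{j,s} + a w_j^*$ that are used involve distinct $\sigma^*_{j,s}$,
and $w_j^*$ depends only on $w_1^*$ and on the $\sigma^*$ of lower levels.
These values are thus independent and uniform, and they remain so when the
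last one is shifted. Given $Z$, the positive and the perturbed inputs at time
$T+1$ therefore have the same law. Each kind has probability $p$, so every
rule errs with probability at least $p$ on average over $h^*$. \qed
\end{proof}

\begin{corollary}
Assume the conditions of Theorem~\ref{th:vc}, together with
$\kappa \le d \le \sqrt T$ and $\eta \ge \sqrt{d\log N/T}$. In the worst case
over classes with parameters $(d,b)$, the minimax excess risk over processes
with $\bar\eta \le \eta$ is $\Theta(\min(1,\kappa\eta))$.
\end{corollary}
\begin{proof}
The upper bound is \eqref{eq:learn}. Since $\kappa \le 2 + 2\log b/\log T$,
the integer $J = \lfloor \frac13\min(d, \log b/\log(T+2)) \rfloor$ is
$\Omega(\kappa)$ once $\kappa$ exceeds a constant, and
Theorem~\ref{th:lower} applies. For bounded $\kappa$, use a single input. Its
label is fair up to time $T$, and equals $1$ with probability
$\frac12 \pm \min(\eta,\frac12)$ at time $T+1$, with a random sign. \qed
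\end{proof}

\section{Drifting tracking scenario}
\label{sec:tracking}

We now bound the change at each step and let the horizon grow. A process is
\emph{$\Delta$-drifting} if $\dis(D_t,D_{t+1}) \le \Delta$ almost surely for
all $t$. The expected loss of $\h h$ on the next example is
$\E[\cL_{T+1}(\h h)]$, so a bound on $\E[\cE(\h h)]$ for all large $T$ is a
tracking guarantee in the sense of \cite{Bartlett,MM}.

We will use the following consequence of the strong functional representation
lemma \cite{LE}. For finitely valued random variables $X,Y$, there is a
function $\psi$ such that, with $U$ uniform on $[0,1]$ and independent of
$X$, the pair $(X,\psi(X,U))$ has the law of $(X,Y)$ and
\begin{equation}
\label{eq:sfrl}
\Ent(\psi(X,U) \mid U) \le 2\,\MI(X;Y) + 4 .
\end{equation}

\begin{theorem}
\label{th:track}
In the binary case, let $0 < d\Delta \le 1$ and
$\lambda = \log(e/(d\Delta))$. For all sufficiently large $T$, there is a
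rule $\h h \in H$ such that, for every $\Delta$-drifting process,
\[
\E[\cE(\h h)] \le C (d\Delta)^{1/3} + C\min\Big\{
\sqrt{d\Delta\lambda}\,\log b,\ \ d\lambda\sqrt{\Delta\log b}\Big\}.
\]
\end{theorem}
\begin{proof}
The rule uses only the most recent examples, as many as the chains below
require. Given the earlier ones, these form a $\Delta$-drifting process, so
we may take $T$ to be their number. By Lemma~\ref{lem:chain}, each example
used adds $2\Delta$ to the bound.

Let $\e = d\Delta$. It suffices to reach a hint of cost at most $d\Lambda$
with $\Lambda = C\lambda$. Indeed, we can then apply Lemma~\ref{lem:finish}
with $m = \lceil\max(d\e^{-2/3},\Lambda)\rceil$. Since
$\lambda \le C\e^{-1/6}$, this adds
$C(\sqrt{d/m} + d\Lambda^2/m + m\Delta) \le C\e^{1/3}$.

\emph{First bound.} Apply Lemma~\ref{lem:reduce} with
$k = \lceil d\sqrt{\lambda/\e}\,\rceil$, $n = 2k$ and
$S = \lceil\log_2 b\rceil$. The final cost is at most $Cd\lambda$, and
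$S\nu_k + 2(S+1)n\Delta \le C\sqrt{\e\lambda}\,\log b$.

\emph{Second bound.} We modify the chain so that only $O(d\lambda)$ of its
steps increase the risk noticeably. We may assume that the second expression
in the minimum is the smaller one and is at most $1$, that is,
$d\lambda \le \log b \le 1/(d^2\lambda^2\Delta)$. Put
\[
S = \lceil 8\log b\rceil, \quad
k = \Big\lceil \frac{d\lambda}{\sqrt{\Delta\log b}} \Big\rceil, \quad
n = 16k, \quad \gamma = 2\nu_k, \quad T_1 = 1+2Sn .
\]
Then $k \ge d$, $n\gamma \ge 1$ and $(k+T_1)/d \le C/\e$. By (F1), there are
at most $e^{Cd\lambda}$ loss patterns on any $k+T_1$ examples.

Let $t_0=1$. Step $j \in [1,S]$ occupies $2n$ times, and $t = t_j$ is uniform
among the first $n$ of them. Let $G$ be a simulated sample for
$\theta = \theta_{j-1}$ at time $t$. The \emph{proposal} $\theta'$ is the
first hypothesis that agrees with $\theta$ on both $G$ and $Z_{<t}$. We apply
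\eqref{eq:sfrl} to $(\theta,\theta')$ conditionally on $Z_{<t}$, and generate
$\theta'$ from $(\theta,Z_{<t})$ and a fresh variable $U_j$ instead of from
$G$. This preserves the joint law of $(\omega,Z,\theta,\theta')$. The
variable $U_j$ is public from the end of step $j$ onward. Call the proposal
\emph{admissible} if $D_t(\ell_{\theta'} \ne \ell_\theta) \le \gamma$. Toss a
fair coin $\xi_j$, which is not public. Set $\theta_j = \theta'$ if the
proposal is admissible and $\xi_j=1$. Otherwise the chain \emph{stays}, and
$\theta_j=\theta$. Admissibility depends on $\omega$, which is allowed for a
hint.

\emph{The cost.} We track
$\Phi_j = \Ent(\theta_j \mid Z_{<t_j}, U_j) \ge c(\theta_j)$, starting from
$\Phi_0 = \Ent(\theta_0) \le db$. By Lemma~\ref{lem:contract},
\[
\MI(\theta';\theta \mid Z_{<t}) \le \MI(G;\theta \mid Z_{<t})
+ \Ent(\theta' \mid G, Z_{<t}) \le \Phi_{j-1}/16 + Cd\lambda .
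\]
Hence $\Ent(\theta' \mid Z_{<t},U_j) \le \Phi_{j-1}/8 + Cd\lambda$. By
\eqref{eq:unbiased}, (F2) and Markov's inequality, the proposal is admissible
with probability at least $1/2$ given $(\theta,Z_{<t})$. The chain thus stays
with conditional probability at most $3/4$. Let $\mu$ be the law of $\theta$
given $Z_{<t}$, and $\mu'$ the law of $\theta'$ given $(Z_{<t},U_j)$.
Bounding the entropy by the cross-entropy with respect to $(\mu+\mu')/2$
gives
\[
\Phi_j \le \log 2
+ \E\Big[1_{\mathrm{stay}}\log\frac{1}{\mu(\theta)}\Big]
+ \E\Big[\log\frac1{\mu'(\theta')}\Big]
\le \frac78\,\Phi_{j-1} + Cd\lambda .
\]
As $(7/8)^S \le 1/b$, we get $\Phi_S \le Cd\lambda$.

\emph{The increments.} Let $\chi_j$ indicate that the proposal at step $j$ is
admissible and that $\ell_{\theta'}$ and $\ell_\theta$ differ on one of
$Z_t,\ldots,Z_{t+n-1}$. Fix $\omega$, $Z$ and all public variables. Then
$\theta$, $\theta'$ and $\chi_j$ are functions of $\xi_{<j}$. Let $Y$ be the
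loss pattern of $\theta_S$ on $Z_1,\ldots,Z_{T_1}$. Later steps preserve
losses on past examples, so $\theta_S$ agrees with $\theta_j$ on
$Z_t,\ldots,Z_{t+n-1}$. When $\chi_j=1$, the coin $\xi_j$ can therefore be
read from $Y$ and $\xi_{<j}$. It follows that
\begin{equation}
\label{eq:count}
\log 2\sum_{j=1}^S \E[\chi_j]
\le \sum_{j=1}^S \MI(\xi_j;Y \mid \xi_{<j},\omega,Z)
\le \Ent(Y \mid \omega,Z) \le Cd\lambda .
\end{equation}

Let $\tilde g_j = \max(0, \cL_t(\theta') - \cL_t(\theta) - 2n\Delta)$ if the
proposal is admissible, and $\tilde g_j=0$ otherwise. Then
$\tilde g_j \le \gamma$ and $g_j \le \tilde g_j + 2n\Delta$. Since the
process is $\Delta$-drifting, each of $Z_t,\ldots,Z_{t+n-1}$ separates
$\ell_{\theta'}$ from $\ell_\theta$ with probability at least $\tilde g_j$,
given $\omega$, $\theta$, $\theta'$ and the preceding examples. By concavity
and $n\gamma \ge 1$,
\[
\E[\chi_j] \ge \E[1 - e^{-n\tilde g_j}] \ge \E[\tilde g_j]/(2\gamma).
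\]
Together with \eqref{eq:count}, this gives
\[
\sum_{j=1}^S \E[g_j] + 2T_1\Delta
\le C\Big(\frac{d^2\lambda^2}{k} + Sk\Delta\Big)
\le Cd\lambda\sqrt{\Delta\log b},
\]
which proves the second bound. \qed
\end{proof}

If $\log b \le (d\Delta)^{-1/7}$, the bound is $O((d\Delta)^{1/3})$. This
rate cannot be improved even for independent examples with $L_1$ drift
\cite{BL}. For larger $b$, the second term is needed. The class we use to
show this is a system of dyadic rectangles, similar to those of \cite{PT}.

\begin{proposition}
\label{prop:lower}
Let $\Delta \in (0,1)$ and $K = \lceil 2/\Delta\rceil$, and let $M \ge 1$ be
an integer. There is a class of binary classifiers of VC-dimension at most
$2$, with $b \le 4K^M$, such that for every $T$ every rule has
$\E[\cE(\h h)] \ge \frac12\min(1/2,\sqrt{M\Delta/2})$ for some
$\Delta$-drifting process.
\end{proposition}
\begin{proof}
Let $n=K^M$ and $H = \{0,1\}^n$. An input is a pair $(A,w)$, where
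$A \subseteq [1,n]$ is a possibly empty interval and $w$ assigns bits to the
positions outside $A$. The classifier $h$ accepts it if $h$ agrees with $w$.
There are at most $2^{4n}$ labeled examples. Each input constrains a prefix
and a suffix of $h$. Among three inputs accepted by a common $h$, one with
the longest prefix and one with the longest suffix together imply the rest.
Hence the VC-dimension is at most $2$.

Let $p = \min(1/2,\sqrt{M\Delta/2})$ and
$p_t = \max(0,\,p - (T+1-t)\Delta/2)$. Draw $h^*$ uniformly, and start with
$A=[1,n]$. At time $t$, with probability $p_t$, choose $A'$ uniformly among
the $K$ equal parts of $A$, or take $A'=\emptyset$ if $|A| \le 1$. Emit $A'$
with the bits of $h^*$ outside $A'$ and the label $1$, and replace $A$ by
$A'$. At time $T+1$, if $|A|>1$, then with a further probability $p$ do the
same, but flip a uniform nonempty subset of the bits in $A \setminus A'$ and
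use the label $0$. In all remaining cases, emit the input with interval
$[1,n]$ and the label $1$, on which no hypothesis errs.

The risk of $h^*$ is zero. Any $h \ne h^*$ accepts the positive example for
at most one of the $K$ parts, and never when $A'=\emptyset$. It accepts the
flipped example with probability at most $1/(2^{K-1}-1) \le 1/K$. Hence
$|\cL_t(h)-p_t| \le p/K$, and the drift is at most
$\Delta/2 + 2p/K \le \Delta$.

The expected number of updates of $A$ up to time $T$ is
$\sum_{t \le T}p_t \le p^2/\Delta \le M/2$. With probability at least $1/2$
there are fewer than $M$ updates, and then $|A|>1$. In that case the bits of
$h^*$ in $A$ are uniform given $Z$, so the positive and the flipped inputs
have the same law. Every rule then errs with probability at least $p$. \qed
\end{proof}

Take $M = \lfloor \log(b/4)/\log K \rfloor$ when this is at least $1$, and
combine the proposition with the lower bound of \cite{BL} and with
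Theorem~\ref{th:track}. For every fixed $d \ge 2$, the worst-case tracking
error is then of order
\[
\min\big(1,\ \Delta^{1/3} + \sqrt{\Delta\log b}\,\big),
\]
up to factors logarithmic in $1/\Delta$ in the second term.

\section{Conclusion}

Under arbitrary dependence, the empirical risk can fail as soon as the
examples have about $T$ bits. We showed that learning, and even estimating
all risks at once, remain possible at nearly the rates of independent data
for examples of any polynomial length. Learning and tracking tolerate
exponentially longer examples, and we gave lower bounds showing how the
guarantees must then degrade.

Several questions remain open. We do not know whether the factor $C^\kappa$
in \eqref{eq:unif} or the term $\log^* N$ in \eqref{eq:nolog} is necessary,
nor how the second term of Theorem~\ref{th:track} should depend on $d$. It
would also be valuable to find efficient rules with these guarantees for
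specific hypothesis sets.

\end{document}
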